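\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Rp}{\mathbb R_{\geq 0}}
\newcommand{\poa}{\mathrm{PoA}}
\newcommand{\pos}{\mathrm{PoS}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\gm}{\mathcal{GM}}
\newcommand{\one}{\mathbf 1}

\title{The Pareto Frontier of Inefficiency\\ for Every Monotone Cost Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which pairs of Price of Anarchy (PoA) and Price of Stability (PoS)
can be guaranteed when a nondecreasing function $f$ of the costs of $n$ agents is
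minimized over finitely many outcomes. Mechanisms are deterministic, may use
payments and arbitrary messages, and must always have a pure Nash equilibrium.
For unrestricted nonnegative costs we characterize the achievable pairs for every
such $f$. If $f$ is continuous, positive and homogeneous, we express the Pareto
frontier through the linear approximations of $f$. For these objectives, no
mechanism has a PoA below the approximation ratio of the best weighted VCG
mechanism, even in unrelated machine scheduling.

If $f$ is a monotone norm, an explicit inequality describes the entire frontier,
and scheduling is the hardest problem at each of its points. For the $\ell_p$
norm with $1<p\leq\infty$ and conjugate exponent $q$, the frontier is the curve
$\pos^{-q}+(n-1)\poa^{-q}=1$, $\poa\geq n^{1/q}$. In scheduling, lowest-bid
auctions in which the machines also vote on price caps attain the frontier of
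every monotone norm. For the makespan and $\poa>n$, a direct polynomial-time
auction suffices.
\end{abstract}

\section{Introduction}

A designer who gives up truthfulness has to live with many equilibria. The
\emph{Price of Anarchy}~\cite{KP} bounds the loss at the worst of them, and the
\emph{Price of Stability}~\cite{ADK} the loss at the best. The two goals compete,
because a rule that makes a good outcome stable on one input keeps it stable on
other inputs, where it may be bad.

Filos-Ratsikas, Giannakopoulos and Lazos~\cite{FGL} proposed to chart this
conflict throughout algorithmic mechanism design: given a problem and an
objective, find the Pareto frontier between the two prices. They began with the
makespan of $n$ unrelated machines, the problem of Nisan and Ronen~\cite{NR}.
They proved that all mechanisms obey $\poa\geq n$ and
$\poa\geq(n-1)/(\pos-1)$, and that the frontier of anonymous task-independent
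mechanisms is $(\poa-1)(\pos-1)=(n-1)^2$. The frontier of general mechanisms was
left open, as were other problems and other objectives.

One might expect each of these to need its own analysis. We show that, for cost
minimization with payments, the worst-case frontier can be read off the
objective function. For norms, the scheduling problem of~\cite{FGL} is exactly
the worst case.

\subsection{Our Contributions}

As in~\cite{FGL}, mechanisms are deterministic, utilities are quasi-linear,
information is complete, and a pure Nash equilibrium must exist on every input.
Outcome sets are finite and costs are nonnegative. We call $(\alpha,\rho)$
\emph{achievable} for a problem if some mechanism has $\poa\leq\alpha$ and
$\pos\leq\rho$.

\paragraph{The frontier of an arbitrary objective:}
In Section~\ref{sec:all} we characterize, for every nondecreasing objective $f$,
the pairs that are achievable for all problems (Theorem~\ref{thm:chains}). The
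mechanism behind this result keeps its PoA guarantee in every coarse correlated
equilibrium, and its good equilibrium uses no weakly dominated strategy.

Suppose further that $f$ is continuous, positive and homogeneous, and let
$W_\alpha$ be the set of weight vectors $w$ with $f(x)/\alpha\leq w\cdot x\leq
f(x)$ for all $x\geq0$. Then a PoA of $\alpha$ is achievable for all problems if
and only if $W_\alpha\neq\emptyset$, and the best PoS that can accompany it is
\[
\sup\{f(y)/f(x)\;:\;w\cdot y\leq w\cdot x\text{ for all }w\in W_\alpha\}
\]
(Theorem~\ref{thm:dual}). No convexity or symmetry is needed.

\paragraph{Scheduling is the hardest problem:}
In Section~\ref{sec:sched} we show that $W_\alpha\neq\emptyset$ is necessary
already in scheduling (Theorem~\ref{thm:poa}). So for each of these objectives, a
truthful weighted VCG mechanism has an approximation ratio no worse than the PoA
of any scheduling mechanism. In~\cite{FGL} this is shown for the makespan.

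For monotone norms we obtain the whole scheduling frontier, and it equals the
worst-case frontier over all problems (Theorem~\ref{thm:norm}). With units chosen
so that $f(e_i)=1$, the pair $(\alpha,\rho)$ is achievable if and only if
\begin{equation}\label{eq:law}
\frac{f(x_I)}{\rho}+\frac1\alpha\sum_{i\notin I}x_i\;\leq\;f(x)
\qquad\text{for all }x\in\Rp^n\text{ and }I\subseteq\{1,\dots,n\}.
\end{equation}
Here $x_I$ is $x$ with the coordinates outside $I$ set to zero.
Corollary~\ref{cor:examples} evaluates this for $\ell_p$ and top-$k$ norms. The
case $p=\infty$ answers the main open question of~\cite{FGL}.

\paragraph{Auctions on the frontier:}
The general mechanism uses an integer game. In Section~\ref{sec:auctions} we
remove it for scheduling under any monotone norm, using a lowest-bid auction
with a vote on price caps (Theorem~\ref{thm:ballot}). For the makespan and
$\alpha>n$ we also remove the vote (Theorem~\ref{thm:gm}). Each machine then
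submits one bid per task, and a winner is paid either its own bid or the
geometric mean of the losing bids.

\subsection{Related Work}

\subsubsection{Scheduling and Inefficiency Trade-offs}

The closest work is~\cite{FGL}, and our scheduling lower bounds use its device
of lowering a machine's costs on its own tasks to zero. For truthful makespan
minimization, the optimal deterministic ratio is $n$~\cite{NR,CKK}, and
truthfulness in expectation cannot beat $(n+1)/2$~\cite{ACKKS,Li,WXZ}. Trade-offs
between PoA and PoS have also been studied for local utility rules in covering
games~\cite{RPM} and for taxes in congestion games~\cite{CPM}.

Truthful scheduling with predictions~\cite{XL,BGT,CLW} has an analogous
trade-off, between performance under correct and under arbitrary predictions.
Balkanski, Gkatzelis and Tan~\cite{BGT} obtain a constant makespan ratio in the
first case and $O(n)$ in the second. Our mechanisms receive no prediction, but
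the vote in Theorem~\ref{thm:ballot} plays a similar role. The procedure in
Lemma~\ref{lem:da} shares with theirs the idea of moving tasks away from a
reference schedule according to their speed-up.

\subsubsection{Implementation Theory}

Lemma~\ref{lem:mono} is Maskin's monotonicity condition, and the mechanism of
Theorem~\ref{thm:chains} adapts his canonical mechanism~\cite{Maskin}. The
condition also governs implementation in correlated equilibrium~\cite{CE}.
Letting an agent's prices depend only on the other agents' messages goes back to
Hurwicz~\cite{Hurwicz} and Walker~\cite{Walker}. That theory tells us whether a
given rule is implementable. Our task is to find the implementable rules with
the best approximation guarantees. For this we order cost vectors by a cone of
weights, a standard tool in multi-objective optimization~\cite{Yu}.

\section{Model and Notation}

There is a set $N=\{1,\dots,n\}$ of $n\geq2$ agents. We write $e_i$ for the unit
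vectors and $\one$ for the all-ones vector, and compare vectors coordinatewise.

An \emph{environment} consists of a finite set $O$ of outcomes and, for each
agent $i$, a Borel set of possible cost functions $c_i:O\to\Rp$. A profile
$c=(c_1,\dots,c_n)$ gives each outcome $o$ a cost vector $c(o)\in\Rp^n$. A
\emph{problem} is a family of environments. Two problems will be prominent.
\begin{itemize}
\item In the \emph{unrestricted problem}, $O$ is any finite set and all cost
functions are possible.
\item In \emph{scheduling}, there is any finite number $m$ of tasks, and an
outcome $S$ assigns each task $j$ to a machine $S(j)\in N$. Machine $i$ has
arbitrary processing times $t_{ij}\geq0$, and its cost is its load
$\sum_{j:S(j)=i}t_{ij}$.
\end{itemize}

In each environment, a \emph{mechanism} gives every agent a set of messages, and
maps each message profile $s$ to an outcome $o(s)$ and payments $p_i(s)\geq0$.
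Agent $i$ has utility $u_i(s)=p_i(s)-c_i(o(s))$. An \emph{equilibrium} is a pure
Nash equilibrium, and we only consider mechanisms that have one at every profile
$c$. In~\cite{FGL} the messages are vectors in $\Rp^m$. The message sets of all
our scheduling mechanisms have the cardinality of $\Rp^m$, so after relabelling
they belong to that model too.

An \emph{objective} is a nondecreasing function $f:\Rp^n\to\Rp$. Let
$\opt(c)=\min_o f(c(o))$.

\begin{definition}[Achievable pairs]
For reals $\alpha,\rho\geq1$, a mechanism \emph{achieves} $(\alpha,\rho)$ if, at
every profile $c$, all equilibrium outcomes $o$ satisfy
$f(c(o))\leq\alpha\,\opt(c)$ and at least one satisfies
$f(c(o))\leq\rho\,\opt(c)$. The least such $\alpha$ and $\rho$ are its PoA and
PoS.
\end{definition}

We call an objective \emph{homogeneous} if it is continuous, positive outside
the origin, and satisfies $f(\lambda x)=\lambda f(x)$ for all $\lambda\geq0$. A
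\emph{monotone norm} is an objective that is the restriction of a norm on $\R^n$.

A \emph{coarse correlated equilibrium} is a random message profile $s$, with
measurable outcome and finite expected payments, such that
$\mathbb E\,u_i(s)\geq\mathbb E\,u_i(s_i',s_{-i})$ for every agent $i$ and every
fixed message $s_i'$.

\section{The Inefficiency of All Mechanisms}\label{sec:all}

All our lower bounds rest on the following fact; see~\cite{Maskin}
and~\cite[Lemma~1]{FGL}.

\begin{lemma}[Monotonicity]\label{lem:mono}
Let $s$ be an equilibrium at $c$, with outcome $o$. If
$c_i'(z)-c_i'(o)\geq c_i(z)-c_i(o)$ for all agents $i$ and outcomes $z$, then $s$
is an equilibrium at $c'$.
\end{lemma}
\begin{proof}
A deviation changes the deviator's payment by the same amount under both
profiles. It raises her cost at least as much under $c'$ as under $c$.
\end{proof}

Incentives thus depend on differences of costs, while approximation depends on
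their levels. The next definition singles out the differences that can hide an
improvement by a factor greater than $\alpha$.

\begin{definition}[Moves and chains]
An \emph{$\alpha$-move} is a vector $b-a$ with $a,b\in\Rp^n$ and
$f(a)>\alpha f(b)$. An \emph{$\alpha$-chain} from $x$ to $y$ is a sequence
$x=x^0,x^1,\dots,x^k=y$ in $\Rp^n$, with $k\geq1$, in which every difference
$x^l-x^{l-1}$ is an $\alpha$-move.
\end{definition}

\begin{theorem}\label{thm:chains}
For every objective $f$ and all $\alpha,\rho\geq1$, the following are equivalent.
\begin{enumerate}
\item[(a)] The pair $(\alpha,\rho)$ is achievable for the unrestricted problem.
\item[(b)] Whenever there is an $\alpha$-chain from $x$ to $y$, we have $y\neq x$
and $f(y)\leq\rho f(x)$.
\item[(c)] The pair $(\alpha,\rho)$ is achievable for every problem.
\end{enumerate}
In (c), the mechanism can be chosen so that the bound $\alpha$ holds almost
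surely in every coarse correlated equilibrium, and the bound $\rho$ holds at an
equilibrium in which no message is weakly dominated.
\end{theorem}

\begin{proof}
Clearly (c) implies (a).

\medskip\noindent\underline{(a) implies (b).}
Given a chain, let $O$ be the set of its points and let $c(z)=z$. Suppose that
$o=x^{l-1}$ is an equilibrium outcome for some $1\leq l\leq k$. Write
$x^l-x^{l-1}=b-a$ with $a,b\geq0$ and $f(a)>\alpha f(b)$, and put
\[
c_i'(z)=\max\{0,\;c_i(z)-c_i(o)+a_i\}.
\]
Then $c'(o)=a$ and $c'(x^l)=b$. By Lemma~\ref{lem:mono}, $o$ is an equilibrium
outcome at $c'$, which contradicts the bound $\alpha$. So none of
$x^0,\dots,x^{k-1}$ is an equilibrium outcome. Since an equilibrium exists, we
have $y\neq x$, and $y$ is the only equilibrium outcome. Hence
$f(y)\leq\rho\,\opt(c)\leq\rho f(x)$.

\medskip\noindent\underline{(b) implies (c).}
Fix an environment, and break all ties by fixed orders. For each profile
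$\hat c$ define an outcome $g(\hat c)$ as follows. Start from an optimal outcome
$o$. As long as $\hat c(z)-\hat c(o)$ is an $\alpha$-move for some outcome $z$,
replace $o$ by $z$. By (b), no outcome is visited twice, and the final outcome
$g=g(\hat c)$ satisfies
\begin{equation}\label{eq:g}
f(\hat c(g))\leq\rho\,\opt(\hat c),\qquad
\hat c(z)-\hat c(g)\text{ is not an $\alpha$-move for any }z\in O.
\end{equation}

\emph{The mechanism.} Fix $\varepsilon>0$. Agent $i$ sends a full profile
$\hat c^{\,i}$ and an integer $k_i\geq0$. Her \emph{price list} is
$\pi_i=\hat c^{\,i+1}_i$, the cost function that the next agent (cyclically)
attributes to her. If outcome $o$ is chosen, she is paid $\pi_i(o)$ plus a bonus.
\begin{itemize}
\item If all agents send the same message $(\hat c,0)$, the outcome is
$g(\hat c)$ and every bonus is $\varepsilon$.
\item Otherwise, let $h$ be the first agent with the largest integer. The outcome
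maximizes $\pi_h(o)-\hat c^{\,h}_h(o)$. Agents with $k_i=0$ get the bonus
$\varepsilon/2$, agent $h$ gets $\varepsilon$ if $k_h>0$, and all other bonuses
are zero.
\end{itemize}
Let $c$ be the true profile. At every message profile,
\[
u_i(s)\;\leq\;U_i(s_{-i}):=\max_{o}\bigl(\pi_i(o)-c_i(o)\bigr)+\varepsilon .
\]
Equality holds if agent $i$ sends $(c,k)$ with $k$ larger than all other integers.

\emph{A good equilibrium.} If everybody sends $(c,0)$, then
$u_i=\varepsilon=U_i$ for all $i$. This is an equilibrium, and its outcome $g(c)$
meets the bound $\rho$. No other message weakly dominates $(c,0)$. Indeed,
another message with integer $0$ earns $\varepsilon/2$ instead of $\varepsilon$
when the others send $(c,0)$. A message with integer $k\geq1$ earns $0$ instead
of $\varepsilon/2$ when the others send $(c,k+1)$.

\emph{All equilibria.} Consider a coarse correlated equilibrium. Utilities are
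bounded below, so Fatou's lemma gives
\[
\mathbb E\,u_i(s)\geq\liminf_{k\to\infty}\mathbb E\,u_i((c,k),s_{-i})
\geq\mathbb E\,U_i(s_{-i}).
\]
Hence, almost surely, $u_i=U_i$ for all $i$. At such a profile every agent gets
the bonus $\varepsilon$, so all send the same message $(\hat c,0)$. Moreover,
$g=g(\hat c)$ maximizes $\hat c_i-c_i$ for every $i$. For an outcome $z$ that is
optimal at $c$, we therefore have
\[
\hat c(z)-\hat c(g)=c(z)-\bigl(c(g)+d\bigr)\qquad\text{for some }d\geq0.
\]
By~\eqref{eq:g} this is not an $\alpha$-move. Thus
$f(c(g))\leq f(c(g)+d)\leq\alpha f(c(z))$.
\end{proof}

\subsection{PoA/PoS Trade-off for Homogeneous Objectives}

For a homogeneous objective, chains can be replaced by linear inequalities. Let
\[
W_\alpha=\{w\in\R^n:\ f(x)/\alpha\leq w\cdot x\leq f(x)\text{ for all }x\in\Rp^n\}.
\]
These sets are compact, consist of positive vectors, grow with $\alpha$, and are
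nonempty for large $\alpha$. By compactness there is a least $\alpha$ with
$W_\alpha\neq\emptyset$, which we denote by $\alpha_f$. For $\alpha\geq\alpha_f$
put
\[
\rho_f(\alpha)=\sup\Bigl\{\frac{f(y)}{f(x)}:\ x,y\in\Rp^n,\ x\neq0,\
w\cdot y\leq w\cdot x\text{ for all }w\in W_\alpha\Bigr\}\in[1,\alpha].
\]

For $w\in W_\alpha$, the weighted VCG mechanism that minimizes $w\cdot c(o)$ is
truthful and $\alpha$-approximate. So $\rho_f(\alpha)$ is the largest factor by
which all these mechanisms can err together when they compare two cost vectors.

\begin{theorem}\label{thm:dual}
Let $f$ be homogeneous. The pair $(\alpha,\rho)$ is achievable for the
unrestricted problem, and equivalently for every problem, if and only if
$\alpha\geq\alpha_f$ and $\rho\geq\rho_f(\alpha)$.
\end{theorem}

\begin{proof}
We show that these conditions are equivalent to Theorem~\ref{thm:chains}(b).
If $f(a)>\alpha f(b)$ and $w\in W_\alpha$, then
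$w\cdot a\geq f(a)/\alpha>f(b)\geq w\cdot b$. So every $w\in W_\alpha$ strictly
decreases along every chain, and the conditions are sufficient.

For necessity, let $C$ be the set of sums of one or more $\alpha$-moves. Moves
are closed under positive scaling, and they include each $-e_i$. They also form
an open set: a small perturbation of $b-a$ is obtained by adding its positive
part to $b$ and its negative part to $a$. Hence $C$ is a nonempty open convex
cone. We claim that
\begin{equation}\label{eq:sep}
w\cdot d<0\text{ for all }w\in W_\alpha\quad\Longrightarrow\quad d\in C.
\end{equation}

Suppose $d\notin C$. By separation, there is $w\neq0$ with
$w\cdot d'\leq0\leq w\cdot d$ for all $d'\in C$. Taking $d'=-e_i$ shows $w\geq0$.
Scale $w$ so that the maximum of $w\cdot b$ over the compact set
$\{b\geq0:f(b)=1\}$ is $1$, and let $b^*$ attain it. Then $w\cdot x\leq f(x)$ for
all $x\geq0$. For $a\geq0$ and $0\leq\lambda<f(a)/\alpha$, the vector
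$\lambda b^*-a$ is a move, so $\lambda\leq w\cdot a$. Thus
$w\cdot a\geq f(a)/\alpha$. We have found $w\in W_\alpha$ with $w\cdot d\geq0$,
which proves~\eqref{eq:sep}.

Next let $x,y$ have positive coordinates, and let $y-x=d^1+\dots+d^k$ be a sum of
moves. Starting at $x$, take the steps $d^1/K,\dots,d^k/K$, and do so $K$ times
in total. The resulting points are within distance $O(1/K)$ of the segment from
$x$ to $y$. For large $K$ they lie in $\Rp^n$, so they form a chain.

If $W_\alpha=\emptyset$, then $0\in C$ by~\eqref{eq:sep}. This gives a chain from
$\one$ to itself, and (b) fails. Otherwise, consider any $x,y$ as in the
definition of $\rho_f(\alpha)$. By~\eqref{eq:sep}, for every $\delta>0$ there is
a chain from $x+2\delta\one$ to $y+\delta\one$. Applying (b) and letting
$\delta\to0$ gives $f(y)\leq\rho f(x)$.
\end{proof}

Norms are treated in the next section. The formula can also be evaluated for
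objectives that are not convex.

\begin{example}
Let $f(x)=(\sum_ix_i^p)^{1/p}$ with $0<p<1$, and put $q=p/(1-p)$. By the reverse
H\"older inequality,
$W_\alpha=\{w\in(0,1]^n:\sum_iw_i^{-q}\leq\alpha^q\}$, so $\alpha_f=n^{1/q}$. For
$\alpha\geq\alpha_f$ let $\gamma=(\alpha^q-n+1)^{-1/q}$. We show that
$\rho_f(\alpha)=\alpha\gamma$.

Given $x$ with $f(x)=1$, define $w\in W_\alpha$ by
$w_i^{-q}=1+(\alpha^q-n)x_i^p$. This is at least $\gamma^{-q}x_i^p$, so
$w_ix_i\leq\gamma x_i^p$. Hence $w\cdot y\leq w\cdot x$ implies
$f(y)\leq\alpha\gamma$. Conversely, take $x=e_1$ and
$y=\alpha^{-q}(\gamma^{-q},\gamma,\dots,\gamma)$. Every $w\in W_\alpha$ has
$w_1\geq\gamma$, so $w\cdot y\leq w_1=w\cdot x$, while $f(y)=\alpha\gamma$.
The frontier of the unrestricted problem is therefore
$\rho^{-q}+(n-1)\alpha^{-q}=1$.
\end{example}

\section{The Pareto Frontier of Scheduling}\label{sec:sched}

The lower bounds above choose the set of outcomes freely. In scheduling, all
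assignments are available and costs are additive, so we need different arguments.
Their common ingredient is that every part of an equilibrium schedule is itself
approximately optimal.

\begin{lemma}[Partial schedules]\label{lem:part}
Let $S$ be an equilibrium outcome of a scheduling mechanism with
$\poa\leq\alpha$, and let $J$ be a set of tasks. Let $a$ be the load vector of
$J$ under $S$, and $b$ its load vector under any other assignment. Then
$f(a)\leq\alpha f(b)$.
\end{lemma}
\begin{proof}
Set $t_{S(j),j}=0$ for all $j\notin J$. By Lemma~\ref{lem:mono}, $S$ remains an
equilibrium outcome. Its load vector is now $a$, and reassigning $J$ gives the
load vector $b$.
\end{proof}

\subsection{The Price of Anarchy of Scheduling}

We look for an instance in which every machine holds many tasks of almost the
same kind. Sperner's lemma provides one, much as it provides envy-free prices in
fair division~\cite{Su}.

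\begin{theorem}\label{thm:poa}
For every homogeneous objective $f$, the smallest PoA of a scheduling mechanism
is $\alpha_f$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:dual} gives a mechanism with $\poa\leq\alpha_f$. Conversely,
consider a mechanism with $\poa\leq\alpha$. Choose $\delta>0$ with
$f(e_i)/\delta>\alpha nf(e_l)$ for all $i,l$. For $z$ in the simplex
$\{z\geq0:\sum_iz_i=1\}$, a \emph{$z$-task} takes time $1/(z_i+\delta)$ on machine
$i$.

For an integer $K$, triangulate the simplex with cells of diameter at most $1/K$.
Create $nK$ $z$-tasks for each vertex $z$, and fix an equilibrium. Label $z$ with
a machine that receives at least $K$ of these tasks.

A vertex with $z_i=0$ cannot have label $i$. Its tasks take time $1/\delta$ on
machine $i$ and at most $n$ on some other machine, so a single one would violate
Lemma~\ref{lem:part}. Sperner's lemma states that, under this boundary condition,
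some cell carries all $n$ labels. Along a subsequence of values of $K$, these
cells converge to a point $z^*$. Put $v=z^*+\delta\one$.

Fix nonnegative integers $k_1,\dots,k_n$ and $k_1',\dots,k_n'$ with equal sums.
For large $K$, form $J$ by taking from each machine $i$ exactly $k_i$ tasks of
the vertex labelled $i$ in this cell. Reassign $J$ so that machine $i$ gets
$k_i'$ tasks. As $K$ grows, the time of every task of $J$ on machine $i$ tends to
$1/v_i$. Lemma~\ref{lem:part} gives
\[
f(k_1/v_1,\dots,k_n/v_n)\leq\alpha f(k_1'/v_1,\dots,k_n'/v_n).
\]
By homogeneity and continuity, $f(a)\leq\alpha f(b)$ whenever $a,b\geq0$ and
$v\cdot a=v\cdot b$. Let $\mu$ be the minimum of $f$ on $\{b\geq0:v\cdot b=1\}$.
Then $\mu\,v\cdot x\leq f(x)\leq\alpha\mu\,v\cdot x$ for all $x\geq0$. So
$\mu v\in W_\alpha$, and $\alpha\geq\alpha_f$.
\end{proof}

\subsection{PoA/PoS Trade-off for Norms}

From now on $f$ is a monotone norm with $f(e_i)=1$ for all $i$. The normalization
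only fixes a unit for each agent, since rescaling her costs and payments together
does not change the equilibria. By the triangle inequality
$f(x)\leq\sum_ix_i$, so
\begin{equation}\label{eq:W}
W_\alpha=\{w\geq\one/\alpha:\ w\cdot x\leq f(x)\text{ for all }x\geq0\}
\subseteq[1/\alpha,1]^n.
\end{equation}

Every $y\geq0$ has a \emph{supporting vector}: a vector $u\geq0$ with
$u\cdot y=f(y)$ and $u\cdot x\leq f(x)$ for all $x\geq0$. To obtain one, take a
subgradient of the norm at $y$ and replace its negative entries by zero.
Monotonicity of $f$ preserves both properties.

\begin{theorem}\label{thm:norm}
For a monotone norm $f$ with $f(e_i)=1$ and all $\alpha,\rho\geq1$, the following
are equivalent.
\begin{enumerate}
\item[(a)] The pair $(\alpha,\rho)$ is achievable for scheduling.
\item[(b)] Inequality~\eqref{eq:law} holds.
\item[(c)] The pair $(\alpha,\rho)$ is achievable for every problem.
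\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (c) implies (a).

\medskip\noindent\underline{(a) implies (b).}
Suppose that~\eqref{eq:law} fails at $x$ and $I$. Let $u$ be a supporting vector
of $x_I$, and put $v_i=\max\{u_i/\rho,1/\alpha\}$. Then $v\cdot x$ is at least the
left side of~\eqref{eq:law}, so $\theta:=f(x)/(v\cdot x)<1$.

Take $m$ identical tasks, each needing time $1/v_i\leq\alpha$ on machine $i$. Any
$k$ of them can be scheduled with at most $\lceil kv_ix_i/(v\cdot x)\rceil$ on
machine $i$. That machine then has load at most $kx_i/(v\cdot x)+\alpha$, so the
objective is at most $\theta k+n\alpha$.

Fix any equilibrium, and let $k_i$ be the number of tasks on machine $i$. Call
$i$ \emph{slow} if $v_i=1/\alpha$. Lemma~\ref{lem:part}, applied to the tasks of
a slow machine, gives $\alpha k_i\leq\alpha(\theta k_i+n\alpha)$. Hence
$k_i\leq B:=n\alpha/(1-\theta)$, a bound independent of $m$.

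The other machines have $u_i=\rho v_i$, and together they hold at least $m-nB$
tasks. The load vector $y$ of the equilibrium therefore satisfies
\[
f(y)\geq u\cdot y\geq\rho(m-nB).
\]
The optimum is at most $\theta m+n\alpha$. Letting $m\to\infty$ gives
$\pos\geq\rho/\theta>\rho$, a contradiction.

\medskip\noindent\underline{(b) implies (c).}
Let $y\geq0$ have supporting vector $u$. Put $w_i=\max\{u_i/\rho,1/\alpha\}$ and
$I=\{i:w_i>1/\alpha\}$. For every $x\geq0$,
\[
w\cdot x=\frac{u\cdot x_I}{\rho}+\frac1\alpha\sum_{i\notin I}x_i\leq f(x)
\]
by~\eqref{eq:law}. So $w\in W_\alpha$ by~\eqref{eq:W}, and
$w\cdot y\geq f(y)/\rho$. Thus $\alpha\geq\alpha_f$, and the function
$\Phi(y)=\max_{w\in W_\alpha}w\cdot y$ satisfies
\begin{equation}\label{eq:phi}
f(y)/\rho\leq\Phi(y)\leq f(y)\qquad\text{for all }y\geq0.
\end{equation}
If $w\cdot y\leq w\cdot x$ for all $w\in W_\alpha$, then $\Phi(y)\leq\Phi(x)$, and
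so $f(y)\leq\rho f(x)$. Hence $\rho_f(\alpha)\leq\rho$, and
Theorem~\ref{thm:dual} applies.
\end{proof}

\begin{corollary}\label{cor:examples}
Let $\alpha,\rho\geq1$. The pair $(\alpha,\rho)$ is achievable for scheduling, and
equivalently for every problem, exactly under the following conditions.
\begin{enumerate}
\item For the $\ell_p$ norm, with $1<p\leq\infty$ and $1/p+1/q=1$:
\[
\alpha\geq n^{1/q}\qquad\text{and}\qquad
\frac1{\rho^q}+\frac{n-1}{\alpha^q}\leq1.
\]
\item For the sum of the $k$ largest costs, with $1\leq k\leq n$:
\[
\alpha\geq\frac nk\qquad\text{and}\qquad\frac1\rho+\frac{n-k}{k\alpha}\leq1.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim, maximize the left side of~\eqref{eq:law} over $\|x\|_p=1$.
By H\"older's inequality the maximum is $n^{1/q}/\alpha$ if $I=\emptyset$, and
$(\rho^{-q}+(n-|I|)\alpha^{-q})^{1/q}$ otherwise. The latter is largest for
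$|I|=1$.

For the second, necessity follows from $x=\one$ and $|I|\in\{0,k\}$. Conversely,
the left side of~\eqref{eq:law} is a combination of the $x_i$ with coefficients in
$[0,1]$, whose sum is $\min\{|I|,k\}/\rho+(n-|I|)/\alpha$. This sum is largest at
$|I|=0$ or $|I|=k$, so it is at most $k$. Such a combination is at most the sum of
the $k$ largest entries.
\end{proof}

For the makespan and $1<\rho\leq n$, the optimal PoA is $(n-1)\rho/(\rho-1)$. A
PoS of $2$ thus costs a PoA of $2n-2$, where anonymous task-independent
mechanisms need $(n-1)^2+1$. In particular, the region left undecided
in~\cite{FGL} contains mechanisms for every $n\geq3$.

Taking $\rho=1$ in~\eqref{eq:law} also tells us when an optimal equilibrium can
always be guaranteed together with $\poa\leq\alpha$. This happens exactly when
$f(x)-f(x_I)\geq\frac1\alpha\sum_{i\notin I}x_i$ for all $x$ and $I$. No $\ell_p$
norm with $p>1$ has this property for any $\alpha$. The norm
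$(1-\lambda)\max_ix_i+\lambda\sum_ix_i$, with $0<\lambda\leq1$, has it for
$\alpha=1/\lambda$.

\section{Optimal Auctions on the Pareto Frontier}\label{sec:auctions}

Integer games remove bad equilibria by denying agents a best response, which is a
well-known objection to them~\cite{Jackson}. We now attain the scheduling
frontier by auctions that give each task to a lowest bidder and pay only the
winners.

\subsection{An Auction for Every Norm}

Fix a normalized monotone norm $f$ and a pair $(\alpha,\rho)$
satisfying~\eqref{eq:law}. Let $\Phi$ be as in~\eqref{eq:phi}.

\begin{definition}[Auction with ballots]
Machine $i$ submits a bid $s_{ij}\geq0$ for each task $j$, and a \emph{ballot},
which is a matrix in $\Rp^{n\times m}$. Each task goes to a lowest bidder.
\begin{itemize}
\item If the ballots are not all equal, ties are broken by index, and the winner
$i$ of task $j$ is paid $s_{ij}/\alpha$.
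\item If all ballots equal $\hat t$, let $\hat S$ be the first assignment whose
load vector under $\hat t$ minimizes $\Phi$, and put $h_j=\hat t_{\hat S(j),j}$.
Ties favour $\hat S(j)$ and are otherwise broken by index. The winner $i$ of task
$j$ is paid $s_{ij}$ if $s_{ij}>h_j$, and $\min\{s_{ij},\hat t_{ij}\}$ otherwise.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:ballot}
The auction with ballots achieves $(\alpha,\rho)$.
\end{theorem}

\begin{proof}
Fix $\hat t$. Given an assignment $T$ and a set $J$ of tasks, consider the
assignment that follows $T$ on $J$ and $\hat S$ elsewhere. Let $w\in W_\alpha$
attain $\Phi$ at its load vector under $\hat t$. Since $\hat S$ minimizes $\Phi$,
its $w$-weighted load is no larger than that of this assignment. Cancelling the
tasks outside $J$ and using $w\geq\one/\alpha$, we get
\begin{equation}\label{eq:swap}
\frac1\alpha\sum_{j\in J}h_j\leq\sum_{j\in J}w_{T(j)}\,\hat t_{T(j),j}.
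\end{equation}
For $J=\{j\}$, the bound $w\leq\one$ shows that $h_j/\alpha\leq\hat t_{ij}$ for
all $i$.

\emph{A good equilibrium.} Let all ballots equal the true matrix $t$, and let
everybody bid $h_j$ on task $j$. The outcome is $\hat S$ and all utilities are
zero. A deviating machine $i$ can win task $j$ only by bidding at most $h_j$. It
is then paid at most $t_{ij}$ if it keeps its ballot, and at most
$h_j/\alpha\leq t_{ij}$ if it does not. So this is an equilibrium, and it is
$\rho$-approximate by~\eqref{eq:phi}.

\emph{All equilibria.} Fix an equilibrium. Let $z_j$ be the winning bid on task
$j$ and $\tau_j$ the winner's true time. With the ballots fixed, the tasks are
auctioned separately. The winner can give up task $j$, so its payment is at least
$\tau_j$. Any loser $l$ can win the task by bidding just below $z_j$, if $z_j>0$.

If the ballots differ, it follows that $\tau_j\leq z_j/\alpha\leq t_{lj}$ for
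every loser $l$. So the outcome minimizes the total load. It is
$\alpha$-approximate because $\one/\alpha\in W_\alpha$.

If all ballots equal $\hat t$, then $\tau_j\leq z_j$. A loser $l$ has
$t_{lj}\geq z_j$ if $z_j>h_j$, and $t_{lj}\geq\min\{z_j,\hat t_{lj}\}$ otherwise.
Consequently, for every machine $l$,
\[
t_{lj}<\tau_j\quad\Longrightarrow\quad
\tau_j\leq h_j\ \text{ and }\ \hat t_{lj}\leq t_{lj}.
\]
Let $T$ be optimal for $t$, let $J=\{j:t_{T(j),j}<\tau_j\}$, and take $w$
from~\eqref{eq:swap}. Then
$\frac1\alpha\sum_{j\in J}\tau_j\leq\sum_{j\in J}w_{T(j)}t_{T(j),j}$. Outside $J$
the same inequality holds task by task, since $w\geq\one/\alpha$. The objective
at the equilibrium is therefore at most
\[
\sum_j\tau_j\leq\alpha\sum_jw_{T(j)}t_{T(j),j}\leq\alpha\,\opt(t).\qedhere
\]
\end{proof}

\subsection{A Direct Auction for the Makespan}

For the makespan, the losing bids can do the work of the ballots. Fix $\alpha>n$.
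The \emph{spread} $r_i(s)$ of machine $i$ is the least $r\geq1$ such that
$s_{ij}\leq r^{n-1}s_{lj}$ for all tasks $j$ and machines $l$ with $s_{lj}>0$.
Call the bids \emph{close} if $\sum_ir_i(s)<\alpha$.

\begin{definition}[Geometric-mean auction $\gm_\alpha$]
Each machine bids $s_{ij}\geq0$ on each task, and each task goes to its lowest
bidder, with ties broken by index. If the bids are close and the winning bid on
task $j$ is positive, its winner $i$ is paid
\[
G_{ij}=\Bigl(\prod_{l\neq i}s_{lj}\Bigr)^{1/(n-1)}.
\]
Otherwise the winner is paid its own bid.
\end{definition}

The payment always lies between the winning bid and $G_{ij}$. If the machines
submit the $(n-1)$-th roots of their bids, the auction needs only $O(nm)$
arithmetic operations and comparisons.

Call an assignment $S$ \emph{supported} if there is $r\geq\one$ with
\begin{equation}\label{eq:supp}
\sum_ir_i<\alpha\qquad\text{and}\qquad
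t_{S(j),j}\leq r_l\,t_{lj}\quad\text{for all }l,j.
\end{equation}
The mechanisms of~\cite{FGL} allow one common tolerance $r_l$ for all machines.
Here the equilibrium decides how to divide a total tolerance among them.

\begin{lemma}\label{lem:supp}
Every equilibrium outcome of $\gm_\alpha$ is supported. Every supported
assignment has the same loads as some equilibrium outcome.
\end{lemma}

\begin{proof}
Fix an equilibrium $s$, and let machine $i$ win task $j$.

Suppose the bids are not close. Winners are then paid their own bids, so changing
one bid cannot reduce a machine's payments for its other tasks. The winner can
give up $j$, and any loser $l$ can undercut a positive winning bid. So
$t_{ij}\leq s_{ij}\leq t_{lj}$, and~\eqref{eq:supp} holds with $r=\one$.

Suppose the bids are close. Machine $i$ can give up $j$ by bidding just above the
least positive bid of the others, or by bidding $1$ if they all bid zero. If
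$s_{ij}>0$, a loser $l$ can win $j$ by bidding just below $s_{ij}$. Each deviation
increases the spreads by an arbitrarily small amount, so the bids stay close and
the payments for other tasks do not change. If $s_{ij}=0$, it follows that
$t_{ij}=0$. Otherwise,
\[
t_{ij}\leq G_{ij}=(s_{lj}/s_{ij})^{1/(n-1)}\,G_{lj}\leq r_l(s)\,t_{lj}.
\]
So~\eqref{eq:supp} holds with $r=r(s)$.

Conversely, let $S$ and $r$ satisfy~\eqref{eq:supp}. Increasing $r$ slightly, we
may assume that all $r_l>1$. We choose the bids on task $j$ as follows.
\begin{itemize}
\item If at least two machines have time zero, they bid $0$ and the others bid
$1$. The task adds no load, just as under $S$, and $G_{lj}=0$ for all $l$.
\item Otherwise, let $i=S(j)$. By~\eqref{eq:supp}, all $l\neq i$ have $t_{lj}>0$.
Put $P=\min_{l\neq i}r_lt_{lj}\geq t_{ij}$. Machine $i$ bids
$z=P/\prod_{l\neq i}r_l$, and each $l\neq i$ bids $r_l^{n-1}z$. Then $i$ wins,
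$G_{ij}=P\geq t_{ij}$, and $G_{lj}=P/r_l\leq t_{lj}$ for $l\neq i$.
\end{itemize}
These bids are close, and each machine $l$ has utility
$\sum_j\max\{0,G_{lj}-t_{lj}\}$. No deviation gives more, because $G_{lj}$ bounds
its payment for task $j$ and does not depend on its own bids.
\end{proof}

It remains to find a good supported assignment. We use a deferred acceptance
procedure~\cite{GS}, in which tasks try the machines from fastest to slowest.

\begin{lemma}\label{lem:da}
Every instance has a supported assignment with makespan at most $\rho\,\opt(t)$,
where $\rho=\alpha/(\alpha-n+1)$.
\end{lemma}

\begin{proof}
Assign each task that has time zero on some machine to such a machine, and ignore
it from now on. If tasks remain, let $T$ be an optimal assignment of them, and
scale its makespan to $1$. Put $h_j=t_{T(j),j}\leq1$.

We maintain numbers $r_i$, initially $1$, and sets $A_j$, initially
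$\{T(j)\}\cup\{i:t_{ij}<h_j\}$. Task $j$ always sits on the fastest machine in
$A_j$, with ties broken by index. It is \emph{at home} on $T(j)$ and a
\emph{guest} elsewhere. While some machine $i$ has load greater than $\rho$, we
select one such machine and perform the following step.
\begin{quote}
Among the tasks $j$ with $i\in A_j\setminus\{T(j)\}$, choose one that minimizes
$h_j/t_{ij}$. Set $r_i=h_j/t_{ij}$, and then delete $i$ from $A_j$.
\end{quote}
Such a task exists, because the tasks at home on $i$ have load at most $1$. The
sets shrink, so the procedure ends, with makespan at most $\rho$. By induction,
the $r_i$ never decrease and
\begin{equation}\label{eq:inv}
r_it_{ij}\leq h_j\ \text{ for }i\in A_j\setminus\{T(j)\},\qquad
r_it_{ij}\geq h_j\ \text{ for }i\notin A_j.
\end{equation}
The final assignment $S$ satisfies $t_{S(j),j}\leq t_{lj}$ for $l\in A_j$, and
$t_{S(j),j}\leq h_j\leq r_lt_{lj}$ for $l\notin A_j$. So we only need to show that
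$\sum_ir_i<\alpha$. If no step is performed, this holds because $\alpha>n$.

Otherwise, consider the last step, after the update of $r$ and before the
deletion. Let $L_i$ be the current load of machine $i$. Let $V_i$ be its home load
plus $r_i$ times its guest load. By~\eqref{eq:inv},
$\sum_iV_i\leq\sum_jh_j\leq n$. Since home loads are at most $1$,
\[
V_i\geq r_i(L_i-1)+1.
\]

Let $H$ be the set of machines selected so far. The currently selected machine
has $L_i>\rho$, so $V_i>r_i(\rho-1)+1$. Any other $i\in H$ had load greater than
$\rho$ when it was last selected. It then lost at most one task, of size
$h_j/r_i\leq1/r_i$, and it has lost none since. So $L_i>\rho-1/r_i$ and
$V_i>r_i(\rho-1)$. Summing over $H$ gives
\[
\sum_{i\in H}r_i<\frac{n-1}{\rho-1}=\alpha-n+1.
\]
At most $n-1$ machines lie outside $H$, and they have $r_i=1$.
\end{proof}

\begin{theorem}\label{thm:gm}
For the makespan and every $\alpha>n$, the auction $\gm_\alpha$ has
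$\poa=\alpha$ and $\pos=\alpha/(\alpha-n+1)$.
\end{theorem}
\begin{proof}
Let $T$ be optimal. A supported assignment has total load at most
$\sum_jr_{T(j)}t_{T(j),j}\leq\alpha\,\opt(t)$. Lemmas~\ref{lem:supp}
and~\ref{lem:da} now give the existence of equilibria and both upper bounds. By
Corollary~\ref{cor:examples} with $p=\infty$, neither price can be smaller.
\end{proof}

\section{Discussion and Future Directions}

\subsection{Objectives That Are Not Convex}

For a homogeneous objective that is not a norm, we have determined the frontier
of the unrestricted problem and the optimal PoA of scheduling. We have not
determined the rest of the scheduling frontier. There $\rho_f(\alpha)$ is only
an upper bound on the best PoS. It would be interesting to know for which such
objectives it is tight, and to find the frontiers of other structured problems.

\subsection{Equilibrium Notions}

In~\cite{FGL} it is asked whether the guarantees obtained there can be matched
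without weakly dominated strategies. By Theorem~\ref{thm:chains} and
Corollary~\ref{cor:examples} they can, although by a mechanism with an integer
game. We make no such claim for the auctions of Section~\ref{sec:auctions}, and
we have analysed only their pure equilibria.

Our lower bounds need a deterministic mechanism whose good equilibrium is pure,
and they count all pure equilibria towards the PoA. Lotteries~\cite{AS} and the
exclusion of dominated equilibria~\cite{JPS} are known to make implementation
far more permissive.

\subsection{Computational Considerations}

Theorem~\ref{thm:gm} answers another question of~\cite{FGL}. For the makespan and
$\alpha>n$, requiring the mechanism to run in polynomial time does not move the
frontier. Finding the good equilibrium is a separate matter, since our
construction starts from an optimal schedule. For other norms, the auction with
ballots has to minimize $\Phi$ exactly. We leave open whether an efficient direct
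auction attains the frontier of the $\ell_p$ norm for $1<p<\infty$.

\end{document}
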